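# Species sampling models: optimal calibrated rates for the number of species

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under symmetric Dirichlet weights with parameter $a$, the posterior probability that some species remains unseen after $n$ observations from a population with $k$ species is known to vanish like $n^{-a}$. We ask how fast a reported probability of this kind can vanish if it must be calibrated, that is, if it must control false claims of completeness when the abundances are drawn independently from an unknown law. For $k\ge2$ the answer is $(\log n)^{-(k-1)}$. Calibration over the Dirichlet family alone excludes any faster rate at almost every vector of frequencies. An explicit rule attains this rate at every vector. It is calibrated, in finite samples and under optional stopping, whenever the log-abundance has a log-concave distribution function. If the prior on the number of species is positive and has all moments finite, no proper hyperprior on $a$ gives a calibrated posterior, whereas an improper one does, at the optimal rate. We also find the exact optimal exponent when $\log n$ is proportional to $k$, for continuous laws in the log-concave class with a finite logarithmic moment.

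*Some key words*: Calibration; Gibbs-type prior; Log-concavity; Lower bound; Species sampling model; Stopping rule.

## 1. INTRODUCTION

The subject of this paper is the speed at which one can become sure that every species has been seen. Our starting point is Bissiri et al. (2013), who proved posterior consistency for the number of species $K$ when the frequencies are normalized independent and identically distributed abundances. Their Proposition 1 shows that, for symmetric Dirichlet weights with parameter $a$, the posterior mass outside the true value is of order $n^{-a}$, and that it is exponentially small when $a=\infty$. These rates hold at every population with finitely many species, so they can be improved at will by increasing $a$. The question of how far they can be improved therefore requires the reported certainty to be reliable.

Without restrictions on the abundance law there is little hope: Mao & Lindsay (2007) showed that inference on $K$ in the mixed Poisson model is essentially one-sided. Guarantees are available for equal frequencies (Darling & Robbins, 1967) and in related life-testing problems (Marcus & Blumenthal, 1974; Finkelstein et al., 1999). Shape constraints on the distribution of the counts lead to estimators with an asymptotic theory for large $K$ (Durot et al., 2015; Balabdaoui & Kulagina, 2020). Recent confidence bounds and stopping rules control the largest unseen probability (Painsky, 2025; Colombi et al., 2026a,b), but do not certify that no unseen species exists.

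We show that such a certificate is possible, with no lower bound on the frequencies, over a nonparametric class containing the gamma, lognormal and inverse Gaussian abundance laws. The optimal rate at a population with $k\ge2$ species is $(\log n)^{-(k-1)}$, and it is the same for the one-parameter Dirichlet family. Thus ignorance of $a$ turns a polynomial rate into a logarithmic one, while ignorance of the rest of the law, within this class, costs nothing further in rate. To our knowledge, both the lower bound and the rule that attains it are new.

## 2. THE MODEL

Given $K=l$, let the abundances $V_1,\ldots,V_l$ be independent with distribution function $F$ on $(0,\infty)$. Given the abundances, the observations are independent, and each belongs to species $j$ with probability $V_j/\sum_{i\le l}V_i$. Write $\mathbb P_{l,F}$ for this law, and $\mathbb P_{l,a}$ when $F$ is gamma with shape $a$, so that the frequencies are symmetric Dirichlet.

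Write $\mathbb P_p$ for sampling from a fixed population with frequencies $p$ in the simplex $\Delta_k=\{p\in(0,1)^k:\sum_jp_j=1\}$. We give $\Delta_k$ the Lebesgue measure $\mathrm dp$ of its first $k-1$ coordinates. The first $n$ observations induce a partition $\Pi_n$ of $\{1,\ldots,n\}$, with $K_n$ blocks of sizes $n_1,\ldots,n_{K_n}$.

A *report* is a sequence of statistics $\varepsilon_n=\varepsilon_n(\Pi_n)\in[0,1]$, small values of which assert that $K=K_n$. The main example is $\varepsilon_n=1-\pi_n(K_n)$, where $\pi_n$ is the posterior of $K$ under a prior $\pi$.

DEFINITION 1. *A report is calibrated over a class $\mathcal C$ of abundance laws if, for each $l\ge2$, there is $C_l<\infty$ such that*
$$\mathbb P_{l,F}(K_n<l,\ \varepsilon_n\le\alpha)\le C_l\,\alpha\qquad(F\in\mathcal C,\ n\ge1,\ \alpha>0).\tag{1}$$
*It is strongly calibrated over $\mathcal C$ if, for every $l\ge2$,*
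$$\mathbb P_{l,F}(K_n<l\text{ and }\varepsilon_n\le\alpha\text{ for some }n)\le\alpha\qquad(F\in\mathcal C,\ \alpha>0).\tag{2}$$

As in mixed Poisson models, these probabilities average over the abundances. If $\pi$ is positive, a posterior satisfies (1) at its own $F$ with $C_l=1/\pi(l)$, because the prior probability of $\{K>K_n,\ \varepsilon_n\le\alpha\}$ is $\mathbb E(\varepsilon_n\mathbb I_{\{\varepsilon_n\le\alpha\}})\le\alpha$. Calibration asks that this property persist, up to constants, when $F$ is unknown.

Let $\mathcal F$ be the class of laws for which $u\mapsto F(e^u)$ is log-concave. It contains every law for which $\log V_1$ has a log-concave density, and hence the gamma, lognormal, Weibull, generalized inverse Gaussian and Pareto families. It also contains the degenerate laws, which correspond to $a=\infty$. For $F\in\mathcal F$, the lower tail index
$$a(F)=\lim_{v\to0}\frac{\log F(v)}{\log v}$$
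exists in $(0,\infty]$. For a gamma law it equals the shape parameter.

## 3. THE OPTIMAL RATE

The lower bound applies to every report, Bayesian or otherwise.

THEOREM 1. *Let $k\ge2$, and let $\varepsilon_n$ be calibrated over the gamma laws with shape in $(0,a_0]$, for some $a_0>0$. Then, for almost every $p\in\Delta_k$,*
$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \mathbb P_p(\varepsilon_n\le\delta r_n)=0,\tag{3}$$
*where $r_n=(\log n)^{-(k-1)}$. If calibration is required only for the gamma law with one given shape $a$, then (3) holds for almost every $p$ with $r_n=n^{-a}$.*

In particular, $\varepsilon_n/r_n$ cannot tend to zero in probability, except on a null set of populations. The second assertion shows that the rate of Bissiri et al. (2013) is optimal when $a$ is known. The restriction $k\ge2$ is unavoidable when $a$ is unknown: since $\mathbb P_{2,a}(K_n=1)\to1$ as $a\to0$, a calibrated report is at least $1/C_2$ when only one species has been seen.

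To attain the bound, we use the times at which species are discovered. Let $H_n=\sum_{j=1}^n1/j$ and $H_0=0$. Define
$$N_i=\min\{n:K_n=i\},\qquad t_i=H_{N_i-1},\qquad d_i=t_{i+1}-t_i.$$
When $K_n=k\ge2$, put
$$g_n=H_n-t_k,\qquad T_k=\sum_{i=1}^{k-1}(k+1-i)d_i=t_k+\sum_{i=1}^kt_i,$$
and
$$\hat\varepsilon_n=\min\left\{1,\ 32\left(1+\frac{g_n}{T_k}\right)^{-(k-1)}\right\}.\tag{4}$$
Set $\hat\varepsilon_n=1$ when $K_n=1$. The rule compares the current wait for a new species with the earlier waits, on a logarithmic time scale.

THEOREM 2. *The report (4) is strongly calibrated over $\mathcal F$. For every $k\ge2$ and every $p\in\Delta_k$, $\mathbb P_p$-almost surely,*
$$(\log n)^{k-1}\hat\varepsilon_n\to32\,T_k^{k-1}<\infty.$$

Suppose that sampling stops as soon as $\hat\varepsilon_n\le\alpha$. For any $l\ge2$ and any $F\in\mathcal F$, it stops almost surely, and with probability at least $1-\alpha$ all $l$ species have then been found. The constant 32 has not been optimized.

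Log-concavity cannot be replaced by smoothness, symmetry and unimodality of the log-abundance.

PROPOSITION 1. *Suppose that $\varepsilon_n$ is calibrated over the laws with $\log V_1\sim\frac12N(0,1)+\frac12N(0,M^2)$, $M\ge1$. Then, for every $k\ge2$ and almost every $p\in\Delta_k$, (3) holds with $r_n=1$.*

All proofs are collected in the Appendix.

## 4. GIBBS MODELS WITH AN UNKNOWN PARAMETER

Symmetric Dirichlet weights, together with their limit $a=\infty$, give the Gibbs-type priors with finitely many species (Gnedin & Pitman, 2006). The natural Bayesian response to uncertainty about $a$ is to assign it a hyperprior $\nu$, independently of $K$.

THEOREM 3. *Assume that $\pi(l)>0$ for every $l\ge1$ and that all moments of $\pi$ are finite.*

*a) If $\nu$ is a probability measure on $(0,\infty)$, then for every $k\ge2$ and $p\in\Delta_k$,*
$$(\log n)^{k-1}\{1-\pi_n(k)\}\to0\qquad\mathbb P_p\text{-almost surely}.$$
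*Hence $1-\pi_n(K_n)$ is not calibrated over the gamma family.*

*b) If $\nu(\mathrm da)=a^{-1}\mathbb I_{(0,1)}(a)\,\mathrm da$, the posterior is proper whenever $K_n\ge2$. The report equal to $1-\pi_n(K_n)$ for $K_n\ge2$, and to one otherwise, is calibrated over $\mathcal F$. For every $k\ge2$ and $p\in\Delta_k$, the sequence $(\log n)^{k-1}\{1-\pi_n(k)\}$ has positive lower limit and finite upper limit, $\mathbb P_p$-almost surely.*

Every proper hyperprior therefore becomes certain too quickly. The improper one attains the optimal rate, and its posterior remains calibrated when the abundance law is not gamma, provided that it belongs to $\mathcal F$.

## 5. LARGE POPULATIONS

### 5·1. *Sample size at a fixed level*

When $k$ is large, the observed species are informative about the lower tail of $F$. The exponent $a(F)$ can then be recovered at any fixed level $\alpha$, without being known.

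THEOREM 4. *There are an absolute constant $C$ and an explicit report $\varepsilon^*_n\le3\hat\varepsilon_n$, strongly calibrated over $\mathcal F$, with the following property. Let $\tau_\alpha=\min\{n:\varepsilon_n^*\le\alpha\}$. For every $F\in\mathcal F$, $\alpha\in(0,1)$ and $\eta>0$,*
$$\mathbb P_{k,F}\left\{\tau_\alpha\le(1+\eta)(C/\alpha)^{1/a(F)}N_k\right\}\to1\qquad(k\to\infty).$$

No rule can stop correctly before $N_k$. Certifying that the list is complete thus costs at most a constant multiple of the effort needed to compile it. When $a(F)=\infty$, as for lognormal or inverse Gaussian abundances, the multiple tends to one.

### 5·2. *The transition between the two rates*

The transition from polynomial to logarithmic decay takes place when $\log n$ is proportional to $k$. A continuous $F\in\mathcal F$ has a density $f$. Let $L=V_1f(V_1)/F(V_1)$, which lies almost surely in $(0,\infty)$ and is at most $a(F)$. For $x>0$ define
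$$\psi_F(x)=\mathbb E\log_+(L/b),\qquad\text{where $b$ solves}\quad\mathbb E(1/b-1/L)_+=x.\tag{5}$$
The solution exists and is unique, since the last expectation is continuous in $b$, goes from infinity to zero, and is strictly decreasing where positive. Formula (5) has the water-filling form familiar in information theory (Cover & Thomas, 2006).

THEOREM 5. *Let $F\in\mathcal F$ be continuous, with $\mathbb E\log_+V_1<\infty$. Let $k\to\infty$ and $(\log n)/k\to x\in(0,\infty)$.*

*a) If $\varepsilon_n$ is calibrated over $\mathcal F$ with $\log C_l=o(l)$, then for every real $y>\psi_F(x)$,*
$$\mathbb P_{k,F}(\varepsilon_n\le e^{-ky})\to0.$$

*b) The report of Theorem 4, which depends on neither $F$ nor $x$, satisfies $-k^{-1}\log\varepsilon^*_n\to\psi_F(x)$ in $\mathbb P_{k,F}$-probability.*

For a gamma law with shape $a$, the inequality $\log z\ge1-1/z$ and Jensen's inequality give
$$bx\le\psi_F(x)\le\log\{1+\mathbb E(L/b-1)_+\}\le\log(1+ax)<ax.$$
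Moreover $b\to a$ as $x\to0$, so $\psi_F(x)\sim ax$. The rate $n^{-a}$ corresponds to the exponent $ax$. Under strong calibration over $\mathcal F$, this exponent is unattainable at every $x>0$, and it is recovered to first order as $x\to0$.

## APPENDIX

### *Lower bounds for a fixed population*

Write $S=\sum_{j\le k}V_j/\sum_{j\le k+1}V_j$ and $\tilde p=(V_1,\ldots,V_k)/\sum_{j\le k}V_j$.

LEMMA 1. *Let $B\subseteq\{K_n=k\}$ be an event determined by $\Pi_n$. For every $F$,*
$$\mathbb P_{k+1,F}(B)=(k+1)\,\mathbb E\{S^n\,\mathbb P_{\tilde p}(B)\}.\tag{A1}$$
*For every $a>0$,*
$$\mathbb P_{k+1,a}(B)\ge a^{k-1}(en)^{-a}\int_{\Delta_k}\mathbb P_p(B)\prod_{j=1}^kp_j^{a-1}\,\mathrm dp.\tag{A2}$$

*Proof.* On $B$, exactly one of the $k+1$ species is missing. Given the abundances, species $k+1$ is missing with probability $S^n$, and conditionally on this the sample has law $\mathbb P_{\tilde p}$. Symmetry gives (A1).

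In the gamma case, $S$ is beta with parameters $(ka,a)$ and is independent of the Dirichlet vector $\tilde p$. Its $n$th moment is
$$s(a)=\prod_{i=0}^{n-1}\frac{ka+i}{ka+a+i}\ge\frac k{k+1}e^{-aH_{n-1}}\ge\frac k{k+1}(en)^{-a}.\tag{A3}$$
Convexity of $\log\Gamma$ gives $\Gamma(ka+1)\ge\Gamma(a+1)^k$. Hence the Dirichlet normalizing constant satisfies $\Gamma(ka)/\Gamma(a)^k\ge a^{k-1}/k$, and (A2) follows. □

*Proof of Theorem 1.* Let $B=\{K_n=k,\ \varepsilon_n\le\delta r_n\}$. In both cases we claim that, for all large $n$ and all $\delta>0$,
$$\int_{\Delta_k}\mathbb P_p(B)\varphi(p)\,\mathrm dp\le C'\delta,\tag{A4}$$
where $\varphi>0$, and neither $\varphi$ nor $C'$ depends on $n$ or $\delta$.

For a single shape $a$, this follows from (1) and (A2), with $\varphi(p)=\prod_jp_j^{a-1}$. For the first assertion, take $a=1/\log(en)$, which is at most $\min(1,a_0)$ for large $n$. Then $\prod_jp_j^{a-1}\ge1$, and
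$$\int_{\Delta_k}\mathbb P_p(B)\,\mathrm dp\le e\{\log(en)\}^{k-1}C_{k+1}\delta r_n,$$
which gives (A4) with $\varphi=1$.

Since $\mathbb P_p(K_n=k)\to1$, Fatou's lemma yields
$$\int_{\Delta_k}\liminf_n\mathbb P_p(\varepsilon_n\le\delta r_n)\,\varphi(p)\,\mathrm dp\le C'\delta.$$
The integrand is monotone in $\delta$. Letting $\delta\to0$ proves (3). □

*Proof of Proposition 1.* Take $B=\{K_n=k,\ \varepsilon_n\le\delta\}$. In (A1), retain only the event that $V_1,\ldots,V_k$ come from the first mixture component and $V_{k+1}$ from the second. This event has probability $2^{-k-1}$. On it, $V_{k+1}=e^{MZ}$ with $Z$ standard normal, so $S^n\to\mathbb I_{\{Z<0\}}$ as $M\to\infty$. Therefore
$$C_{k+1}\delta\ge(k+1)2^{-k-2}\int_{\Delta_k}\mathbb P_p(B)\varphi(p)\,\mathrm dp,$$
where $\varphi>0$ is the density of $k$ normalized standard lognormal variables. This is (A4), and we conclude as before. □

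### *Discovery times*

The argument combines the Poisson embedding of an urn scheme with the comparison between increasing failure rate and exponential order statistics, an idea due to Barlow & Proschan (1966). We use two facts about log-concavity. Convolution preserves it (Prékopa, 1973). A real random variable with a log-concave density is at least its mean with probability at least $1/e$; this is Grünbaum's inequality, as given by Lovász & Vempala (2007).

Fix $F\in\mathcal F$, $l\ge2$ and an integer $r\ge1$. From now on, let $N_i$ be the first time at which $i$ species have each been observed at least $r$ times. Define $t_i$, $d_i$ and $g_n$ from these times as in §3. We take $r=1$ unless another value is specified.

Given the abundances, generate the sample by merging independent Poisson processes with rates $V_1,\ldots,V_l$. Put $U=\sum_jV_j$. The merged arrival times are $\sigma_m/U$, where $(\sigma_m)$ are the arrival times of a unit Poisson process independent of the abundances and of the sequence of species observed.

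The logarithm of the $r$th arrival time of species $j$ is $Y_j=\log G_j-\log V_j$, where the $G_j$ are independent gamma variables with shape $r$, independent of the abundances. Thus the $Y_j$ are independent and identically distributed, and their order statistics satisfy
$$Y_{(i)}=\log\sigma_{N_i}-\log U.\tag{A5}$$

The survival function of $Y_1$ is the convolution of the log-concave function $w\mapsto F(e^{-w})$ with the log-concave density of $\log G_1$, so it is log-concave. Also, $Y_1$ has a positive density. Hence $y\mapsto-\log\mathbb P(Y_1>y)$ is a convex increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $q$ be its concave inverse.

We have $Y_{(i)}=q(E_{(i)})$, where the $E_{(i)}$ are the order statistics of $l$ standard exponential variables. The variables $\xi_i=(l-i)(E_{(i+1)}-E_{(i)})$ are independent standard exponentials, and
$$D_i=Y_{(i+1)}-Y_{(i)}=\frac{\zeta_i\xi_i}{l-i},\qquad\zeta_1\ge\cdots\ge\zeta_{l-1}>0,\tag{A6}$$
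where $\zeta_i$ is the slope of the chord of $q$ over $[E_{(i)},E_{(i+1)}]$.

The variables $\log(\sigma_{m+1}/\sigma_m)$ are independent exponentials with means $1/m$. By (A5), given the sequence of species observed, $D_i$ has mean $d_i$. Moreover, any nontrivial linear combination of the $D_i$ is then a linear combination of independent exponentials, and so has a log-concave density. Grünbaum's inequality gives, for all real constants $\chi_i$ and $y$,
$$\mathbb P_{l,F}\Big(\sum_i\chi_id_i\ge y\Big)\le e\,\mathbb P_{l,F}\Big(\sum_i\chi_iD_i\ge y\Big).\tag{A7}$$

LEMMA 2. *Let $F\in\mathcal F$, $r\ge1$, $2\le k<l$ and $c_1,\ldots,c_{k-1}\ge0$. Put $\rho_i=(k+1-i)(l-k)/(l-i)$, which is at least one. Then*
$$\mathbb P_{l,F}\Big\{d_k\ge\sum_{i=1}^{k-1}c_i(k+1-i)d_i\Big\}\le e\prod_{i=1}^{k-1}(1+c_i\rho_i)^{-1}.$$

*Proof.* By (A7), we may replace the $d_i$ by the $D_i$ at the cost of a factor $e$. By (A6), the resulting event implies $\xi_k\ge\sum_{i<k}c_i\rho_i\xi_i$. This has probability
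$$\mathbb E\exp\Big(-\sum_{i<k}c_i\rho_i\xi_i\Big)=\prod_{i<k}(1+c_i\rho_i)^{-1}.\qquad\square$$

For $1\le m<k$, let $T_{k,m}=\sum_{i=k-m}^{k-1}(k+1-i)d_i$. The ratio $T_{k,m}/m$ is a version of the tail index estimator of Hill (1975), applied to the discovery times.

LEMMA 3. *Let $1\le m_k<k$ be integers, let $\theta=0.85$, and suppose that $C_0\ge32$ is finite and satisfies*
$$C_0\ge e\Big(\frac1{1-\theta}+\sum_{k\ge2}\theta^{m_k+1}\Big).$$
*The report equal to $\min\{1,C_0(1+g_n/T_{k,m_k})^{-m_k}\}$ when $K_n=k\ge2$, and to one when $K_n=1$, is strongly calibrated over $\mathcal F$.*

*Proof.* It suffices to consider $\alpha<1$. Fix $2\le k<l$, and write $m=m_k$, $h=l-k$ and $\beta=\alpha/C_0$. Define $c>0$ by $(1+c)^{-m}=\beta$.

While $K_n=k$ we have $n<N_{k+1}$, and hence $g_n\le d_k$. If the report is at most $\alpha$ at any such $n$, then $d_k\ge cT_{k,m}$. Since $\rho_{k-j}=1+j(h-1)/(h+j)$, Lemma 2 bounds the probability of this event by
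$$e\beta\prod_{j=1}^m\Big\{1+\frac c{1+c}\,\frac{j(h-1)}{h+j}\Big\}^{-1}.\tag{A8}$$

Bernoulli's inequality gives $mc/(1+c)\ge1-\beta\ge31/32$. Put $y_j=j(h-1)/\{m(h+m)\}$, which lies in $[0,1]$. The $j$th expression in braces in (A8) is at least
$$1+\tfrac{31}{32}y_j\ge(63/32)^{y_j}.$$
Furthermore,
$$\sum_{j=1}^my_j=\frac{(m+1)(h-1)}{2(h+m)}\ge\frac14\min(m+1,h-1).$$
As $(32/63)^{1/4}<\theta$, expression (A8) is at most $e\beta(\theta^{h-1}+\theta^{m_k+1})$. Summing over $k=2,\ldots,l-1$ gives at most $C_0\beta=\alpha$. □

*Proof of Theorem 2.* Apply Lemma 3 with $m_k=k-1$, noting that $e(1+\theta^2)/(1-\theta)<32$. Under $\mathbb P_p$, almost surely $K_n=k$ for all large $n$, $T_k$ is finite and positive, and $g_n/\log n\to1$. This gives the limit. □

### *Hyperpriors*

*Proof of Theorem 3.* Consider a sample with $K_n=k\ge2$, and put
$$M(a)=\frac{\Gamma(ka)}{\Gamma(a)^k}\frac{\prod_j\Gamma(n_j+a)}{\Gamma(n+ka)},\qquad M_0=\frac{\prod_j\Gamma(n_j)}{\Gamma(n)},\qquad R=\sum_{j=1}^k\log\frac n{n_j}.$$
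For $l\ge k$, the observed partition has $\mathbb P_{l,a}$-probability $k!\binom lk s_l(a)M(a)$, where $s_l(a)$ is the $n$th moment of $\sum_{j\le k}V_j/\sum_{j\le l}V_j$. Here $s_k=1$, and $s_l\le s_{k+1}=s$ for $l>k$, with $s$ as in (A3).

Write $\asymp$ for inequalities in both directions with positive constants that do not depend on $n$, on the block sizes or on $a$. Since $\pi(k+1)>0$ and $\sum_l\pi(l)\binom lk<\infty$, the posterior odds satisfy
$$O_n=\frac{1-\pi_n(k)}{\pi_n(k)}\asymp\frac{\int s(a)M(a)\,\nu(\mathrm da)}{\int M(a)\,\nu(\mathrm da)}.\tag{A9}$$
The posterior is proper whenever the last denominator is finite.

For positive $y$ in a bounded set, $\Gamma(y)\asymp1/y$, and $\Gamma(m+y)\asymp\Gamma(m)m^y$ uniformly over integers $m\ge1$. Thus, for each fixed $A$,
$$M(a)\asymp M_0\,a^{k-1}e^{-aR},\qquad s(a)\asymp n^{-a}\qquad(0<a\le A).\tag{A10}$$

For part a), choose $A\ge k$ with $\nu(0,A]>0$. Under $\mathbb P_p$, $R$ has a finite limit almost surely, so the denominator in (A9) is eventually at least a positive multiple of $M_0$. The contribution of $a\le A$ to (A9) is then bounded by a multiple of
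$$\int a^{k-1}n^{-a}\,\nu(\mathrm da)=o\{(\log n)^{1-k}\}.$$
The equality follows by dominated convergence, since $(a\log n)^{k-1}e^{-a\log n}$ is uniformly bounded and tends to zero for each $a>0$.

For $a>A$, the product in (A3) shows that $s(a)\le s(A)=O(n^{-k})$. Also,
$$M(a)\le\prod_j(n_j/n)^{n_j}=O(M_0n^{(k-1)/2})$$
by Stirling's formula. This range contributes $O(n^{-(k+1)/2})$, which proves the limit in a). The failure of calibration follows from Theorem 1.

For part b), use (A10) with $A=1$, which also establishes propriety. We have $R\ge k\log k>1$, and $\int_0^1a^{k-2}e^{-ay}\,\mathrm da$ is bounded above and below by positive multiples of $y^{1-k}$ for $y\ge1$. Therefore $O_n\asymp(1+R^{-1}\log n)^{1-k}$. In particular $O_n$ is bounded, so
$$\varepsilon_n=1-\pi_n(k)\asymp\Big(1+\frac{\log n}R\Big)^{-(k-1)},\tag{A11}$$
uniformly over all samples with $K_n=k$. This proves the assertion about the rate.

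To prove calibration, we compare (A11) with (4). Work under $\mathbb P_{l,F}$ and condition on the counts of the species, so that the order of the sample is uniformly random. Let $\kappa_j$ be the first position of the species with count $n_j$.

Realize this order by attaching independent uniform variables to the $n$ observations. The logarithm of the $i$th smallest has mean $H_{i-1}-H_n$, and the ranks are independent of the order statistics. The logarithm of the smallest of $n_j$ uniforms has mean $-H_{n_j}$. Hence
$$\mathbb E(H_{\kappa_j-1}\mid\text{counts})=H_n-H_{n_j}\le\log(n/n_j).$$
Since $T_k\le2\sum_jH_{\kappa_j-1}$, Markov's inequality gives $T_k\le4R$ with conditional probability at least $1/2$. On that event, using $T_k\ge t_k$,
$$1+\frac{g_n}{T_k}\ge\max\Big(1,\frac{\log n}{4R}\Big)\ge\frac15\Big(1+\frac{\log n}R\Big).$$

By (A11), there is a constant $c_l\ge1$, depending only on $l$ and $\pi$, such that $\hat\varepsilon_n\le c_l\varepsilon_n$ with conditional probability at least $1/2$ whenever $K_n<l$. The case $K_n=1$ is trivial. Since $\varepsilon_n$ is a function of the counts, Theorem 2 gives, for $F\in\mathcal F$,
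$$\mathbb P_{l,F}(K_n<l,\ \varepsilon_n\le\alpha)\le2\,\mathbb P_{l,F}(K_n<l,\ \hat\varepsilon_n\le c_l\alpha)\le2c_l\alpha.\qquad\square$$

### *Large populations*

We first construct $\varepsilon^*_n$. Let $\varepsilon'_n$ be the report of Lemma 3 with $m_k=\lfloor k^{1/2}\rfloor$. The series in that lemma converges, so $C_0$ can be taken to be an absolute constant.

Let $\mathcal W$ be the countable set of nonzero, nonnegative, continuous piecewise linear functions on $[0,1]$ that have rational nodes and nodal values and vanish near both endpoints. Fix $r\ge1$ and $w\in\mathcal W$. Suppose that $K_n=k\ge2$ and that every observed species has appeared at least $r$ times. Using the $r$th occurrence times, put
$$T=\sum_{i=1}^{k-1}w(i/k)(k+1-i)d_i,\qquad\beta_n=\prod_{i=1}^{k-1}\Big\{1+\frac{w(i/k)\,g_n}T\Big\}^{-1},$$
and $\varepsilon_n^{r,w}=\min\{1,ek(k-1)\beta_n\}$. In all other cases, or if $T=0$, set $\varepsilon_n^{r,w}=1$.

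This report is strongly calibrated over $\mathcal F$. Indeed, fix $\alpha<1$ and $2\le k<l$ such that some $w(i/k)$ is positive. Choose $c>0$ so that
$$\prod_i\{1+cw(i/k)\}^{-1}=\frac{\alpha}{ek(k-1)}.$$
If $\varepsilon_n^{r,w}\le\alpha$ while $K_n=k$, then $d_k\ge g_n\ge cT$. By Lemma 2 this has probability at most $\alpha/\{k(k-1)\}$, and the sum over $k$ is at most $\alpha$.

Enumerate the pairs $(r,w)$ as $(r_j,w_j)$, $j\ge1$, and define
$$\varepsilon_n^*=\min\Big\{1,\ 3\hat\varepsilon_n,\ 3\varepsilon_n',\ 3\min_{j\le n}2^j\varepsilon_n^{r_j,w_j}\Big\}.$$
The union bound shows that $\varepsilon_n^*$ is strongly calibrated over $\mathcal F$.

*Proof of Theorem 4.* Take $C=3C_0$, $a=a(F)$, $m=\lfloor k^{1/2}\rfloor$, $r=1$ and $l=k$. For $0<a'<a$ we have
$$\mathbb Ee^{a'Y_1}=\Gamma(1+a')\,\mathbb EV_1^{-a'}<\infty.$$
Consequently the right derivative $q'$ of the concave function $q$ decreases to a limit no greater than $1/a$. By (A6),
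$$\frac1m\sum_{j=1}^m(j+1)D_{k-j}\le q'(E_{(k-m)})\,\frac1m\sum_{j=1}^m\Big(1+\frac1j\Big)\xi_{k-j}.$$
Here $E_{(k-m)}\to\infty$ and the last average tends to one, both in probability. By (A7), for every $\eta'>0$,
$$\mathbb P_{k,F}(T_{k,m}/m<1/a+\eta')\to1.$$

Put $z=(1+\eta)(C/\alpha)^{1/a}$ and $n=\lfloor zN_k\rfloor$. Then $K_n=k$ and $g_n\ge\log\{(n+1)/N_k\}\ge\log z$. With probability tending to one,
$$\varepsilon_n^*\le C\Big\{1+\frac{\log z}{m(1/a+\eta')}\Big\}^{-m}.$$
The right side tends to $Cz^{-1/(1/a+\eta')}$, which is less than $\alpha$ for small $\eta'$. □

*Proof of Theorem 5.* Write $\psi=\psi_F(x)$, and let $b$ be as in (5). Put $W=-\log V_1$ and $\Lambda(v)=-\log F(e^{-v})$. Let $\lambda$ be the right derivative of the convex function $\Lambda$, with $\lambda=\infty$ where $\Lambda=\infty$. Then $W$ has density $\lambda e^{-\Lambda}$ on $\{\Lambda<\infty\}$, and $L=\lambda(W)$.

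We begin with an estimate valid for each fixed $r$. By the strong law, $H_{m-1}-\log\sigma_m$ converges almost surely to Euler's constant $\gamma$. Since $N_i\ge i$, (A5) gives, for every $\delta>0$,
$$\max_{\delta k\le i\le k}|t_i-\log U-\gamma-Y_{(i)}|\to0\tag{A12}$$
in probability. Both $\log_+V_1$ and $(Y_1)_+$ are integrable, the latter because $Y_1$ has a log-concave survival function. Hence $\log_+U$ and $(Y_{(k)})_+$ are $o_P(k)$, and so is $t_k$. As $H_n/k\to x$,
$$\mathbb P_{k,F}(N_k\le n)\to1,\qquad g_n/k\to x\ \text{ in probability}.\tag{A13}$$
In particular, $\mathbb P_{k,F}(K_n=k)\to1$.

For part a), we may assume $\psi<\infty$. We use a change of measure, as in the converse to Stein's lemma. Define
$$\Lambda_b(v)=\int_{-\infty}^v\min\{\lambda(u),b\}\,\mathrm du,\qquad F_b(e^{-v})=e^{-\Lambda_b(v)}.$$
The function $\Lambda_b$ is finite and convex and increases from zero to infinity. Thus $F_b\in\mathcal F$, and $F_b(1/n)\ge cn^{-b}$ with $c=e^{-\Lambda_b(0)}$. Under $F$,
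$$\log\frac{\mathrm dF}{\mathrm dF_b}(V_1)=\log_+(L/b)-(\Lambda-\Lambda_b)(W).$$
By Fubini's theorem,
$$\mathbb E(\Lambda-\Lambda_b)(W)=\int_{\{\Lambda<\infty\}}(\lambda-b)_+e^{-\Lambda}=\mathbb E(1-b/L)_+=bx.$$
The log likelihood ratio is therefore integrable, with mean $\psi-bx$.

Fix $0<\eta<y-\psi$. Let $\Omega_k$ be the event
$$\sum_{j\le k}V_j\ge1,\qquad\sum_{j\le k}\log\frac{\mathrm dF}{\mathrm dF_b}(V_j)\le k(\psi-bx+\eta).$$
Its probability under $F$ tends to one. On $\Omega_k\cap\{V_{k+1}\le1/n\}$ we have $S^n\ge e^{-1}$. Apply (A1) under $F_b$ to $B=\{K_n=k,\ \varepsilon_n\le e^{-ky}\}$, and change the law of the first $k$ abundances on $\Omega_k$. This gives
$$C_{k+1}e^{-ky}\ge\mathbb P_{k+1,F_b}(B)\ge e^{-1}cn^{-b}e^{-k(\psi-bx+\eta)}\{\mathbb P_{k,F}(B)-o(1)\}.$$
Since $\log C_{k+1}=o(k)$ and $\log n=kx+o(k)$, it follows that $\mathbb P_{k,F}(B)\to0$. Together with (A13), this proves a).

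For part b), fix $r$ and $w\in\mathcal W$. Let $Q_r$ be the quantile function of $Y_1$, which is continuous and strictly increasing. By (A12) and the convergence of sample quantiles, the nondecreasing function
$$\hat Q(u)=t_{\lceil uk\rceil}-\log U-\gamma$$
converges in probability to $Q_r(u)$ for each $u\in(0,1)$. Its jump at $i/k$ is $d_i$. As $w$ is continuous with compact support in $(0,1)$,
$$\frac Tk=\int w(u)\Big(1-u+\frac1k\Big)\,\mathrm d\hat Q(u)\ \to\ I_r(w)=\int w(u)(1-u)\,\mathrm dQ_r(u)>0$$
in probability. With (A13), this yields
$$-\frac1k\log\varepsilon_n^{r,w}\to\int_0^1\log\Big\{1+\frac{x\,w(u)}{I_r(w)}\Big\}\,\mathrm du\tag{A14}$$
in probability.

Let $Q(u)=\Lambda^{-1}\{-\log(1-u)\}$ be the quantile function of $W$, and put $\ell=\lambda\circ Q$. The function $\ell$ is nondecreasing, positive and finite on $(0,1)$, and under Lebesgue measure it has the law of $L$. Also, $Q$ is locally Lipschitz, with $(1-u)Q'(u)=1/\ell(u)$ almost everywhere.

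As $r\to\infty$, $\log(G_1/r)\to0$ in probability, so $Q_r-\log r\to Q$ pointwise. Therefore
$$I_r(w)\to I(w)=\int_0^1\frac{w(u)}{\ell(u)}\,\mathrm du.$$
By (A14) and the definition of $\varepsilon_n^*$, with probability tending to one $-k^{-1}\log\varepsilon_n^*$ exceeds any given number smaller than
$$J=\sup_{w\in\mathcal W}\int_0^1\log\Big\{1+\frac{x\,w(u)}{I(w)}\Big\}\,\mathrm du.$$

It remains to show that $J\ge\psi$. Let $w_0=(\ell/b-1)_+$. By (5), $I(w_0)=x$ and $\int_0^1\log(1+w_0)=\psi$. For small $\delta>0$, the function $w_\delta=w_0\mathbb I_{[\delta,1-\delta]}$ is bounded and satisfies $0<I(w_\delta)\le x$. It is an $L^1$ limit of members of $\mathcal W$ supported in $[\delta/2,1-\delta/2]$, an interval on which $1/\ell$ is bounded. Since $\log(1+\cdot)$ is Lipschitz on $[0,\infty)$,
$$J\ge\int_0^1\log\Big\{1+\frac{x\,w_\delta}{I(w_\delta)}\Big\}\ge\int_\delta^{1-\delta}\log(1+w_0).$$
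Letting $\delta\to0$ gives $J\ge\psi$, including when $\psi=\infty$. Part a), applied with $C_l=1$, supplies the matching upper bound. □
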